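# The Size of Optimal Scenario Lattices for Vector Autoregressive Randomness

Claude

*Autonomous unpublished manuscript*

Markovian multi-stage stochastic programs are solved numerically on scenario lattices. We determine how many nodes a lattice needs in each stage, up to a constant factor in the logarithm, when the randomness is a vector autoregression with constant coefficient matrices and smooth sub-Gaussian innovations. The process may have any dimension and may be degenerate, nonstationary, or explosive. The logarithm of the number of nodes is given by an explicit sum. Every past innovation contributes the information that it carries about the current state in the Gaussian version of the model, capped at $\log n$. Here $1/n$ is the required accuracy, $n$ bounds the Monte Carlo constants of the problem, and $n$ is at least a fixed power of dimension times horizon. The upper bound is attained by a problem-independent sampling scheme whose paths merge exactly. The lower bound holds for every lattice whose arcs are possible transitions of the process, even a lattice tailored to the problem. It uses one explicit nonconvex problem. For an explicit linear problem, it holds with a loss of at most a factor $\log n$ in the exponent.

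## 1. Introduction

To solve a multi-stage stochastic program numerically, one replaces its random data $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ by a process with finitely many states. Scenario trees built by conditional sampling cope well with a large dimension $d$ of the data, but grow exponentially in $T$ (Shapiro 2006). Reaiche (2016) shows that this growth is unavoidable for sample average approximation, and Pflug and Pichler (2026) optimize the branching of sampled and quantized trees.

For Markov processes, paths can be recombined into a *scenario lattice*. Lattices are usually built by quantization (Bally and Pagès 2003, Löhndorf and Wozabal 2021). Wozabal (n.d.) supports this practice with an error bound in terms of Fortet-Mourier distances between conditional distributions. For nondegenerate noise, pushing these distances below $\varepsilon$ takes on the order of $\varepsilon^{-d}$ nodes per stage (Graf and Luschgy 2000). The same paper points out that there is no theory on how many nodes a lattice should have in which stage. That question is our starting point.

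Other constructions give further sufficient sizes. The stochastic mesh of Broadie and Glasserman (2004) connects sampled nodes by likelihood ratio weights. For unbounded state spaces, Belomestny et al. (2024) obtain a mesh complexity whose exponent in $1/\varepsilon$ is free of $d$, but whose degree in $T$ is linear in $d$. The data-driven recombining trees of Park and Hanasusanto (2024) use $\tilde O(T^{d+3}\varepsilon^{-d-2})$ samples. Moment matching, used for trees by Høyland and Wallace (2001), is applied to finite Markov chains by Filipović et al. (2020) and Cosentino et al. (2021). These results leave open how small an arbitrary lattice can be.

We settle this question, at the level of exponents, for vector autoregressions with constant matrices and smooth sub-Gaussian innovations. Let $\Sigma_j$ be the covariance of the $j$-step forecast error under unit innovation covariance. In the nondegenerate case, the decisive quantity is
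$$
\kappa_t(L)=L+\sum_{j=1}^{t-2}\min\Big(L,\ \tfrac12\log\frac{\det\Sigma_{j+1}}{\det\Sigma_j}\Big),\qquad t\ge2 .
$$
We ask for accuracy $1/n$ on problems whose sampling constant (Definition 1) is at most $n$, where $n$ exceeds a fixed power of $dT$. Our contributions are as follows.

1. We construct a random lattice with $\exp(O(\kappa_t(\log n)))$ nodes in stage $t$ that has this accuracy in expectation for every such problem. Neither convexity nor continuity in the random data is required.
2. We give one nonconvex problem for which every lattice with this accuracy in the optimal value has $\exp(\Omega(\kappa_t(\log n)))$ nodes in every stage $t$. The only restriction on the lattice is that its arcs are possible transitions of the process.
3. For one linear problem, we prove the lower bound $\exp(\Omega(\kappa_t(1)))$. It applies in particular to all lattices that match conditional moments up to order four.

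For example, a random walk with $d=T$ and polynomial $n$ needs $\exp(\Theta(d\log\log d))$ nodes in its last stage, while sampled trees and quantization use $\exp(\Omega(d\log d))$.

We borrow several tools. Sampling many distributions from one Poisson process is taken from Li and El Gamal (2018) and Li and Anantharam (2021). Shifting the noise to erase an initial condition is the idea behind coupling by change of measure (Arnaudon et al. 2006). Summing what a finite state remembers about past inputs is a technique from streaming lower bounds (Braverman et al. 2020), and Benjamini et al. (2015) use a related link between entropy and martingale increments.

Section 2 states the main result. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats out-of-sample performance, Section 6 gives examples, and Section 7 concludes.

**Notation:** Bold letters denote the random states, innovations, and nodes. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $G^+$ for the pseudoinverse, and $\operatorname{pdet}$ for the product of the nonzero eigenvalues. Further, $[x]_M=\max(-M,\min(x,M))$ and $x^-=\max(-x,0)$. Logarithms are natural. The constants $c,C>0$ may change from line to line and depend only on $K$ in Assumption 1. The relation $a\asymp b$ means $cb\le a\le Cb$.

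## 2. Problem Definition and Main Result

### 2.1. Markovian Problems and Scenario Lattices

Let $T\ge2$, let $\xi_1\in\mathbb R^d$ be deterministic, and let
$$
\boldsymbol\xi_t=\mu_t+A\boldsymbol\xi_{t-1}+S\boldsymbol w_t,\qquad t=2,\dots,T. \tag{1}
$$
The vectors $\mu_t$ and the matrix $A$ are arbitrary, $S\in\mathbb R^{d\times r}$ has rank $r\ge1$, and the innovations $\boldsymbol w_t$ are independent. We consider problems with dynamic programming equations
$$
\begin{aligned}
V_t(x_{t-1},\xi_{t-1},\xi_t)&=\max_{x_t\in\mathcal X_t(x_{t-1},\xi_t)}\ \Pi_t(x_{t-1},x_t,\xi_{t-1},\xi_t)+\mathcal V_t(x_t,\xi_t),\\
\mathcal V_t(x_t,\xi_t)&=\mathbb E[V_{t+1}(x_t,\xi_t,\boldsymbol\xi_{t+1})\mid\xi_t],\qquad \mathcal V_T\equiv0,
\end{aligned}\tag{2}
$$
and write $V_1$ for the optimal value at the given initial data. The feasible sets are nonempty subsets of fixed sets $X_t$. We assume throughout that maxima are attained by measurable selections, that suprema over $X_t$ are measurable, and that profits and value functions are integrable.

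Letting $\Pi_t$ depend on the previous stage is only a convenience, since the constraints can copy past states into $x_t$. The dependence on $\xi_t$ is arbitrary, so geometric models are covered by taking logarithms.

**Definition 1.** Given $\boldsymbol\xi_t$, let $\boldsymbol\xi^1,\boldsymbol\xi^2,\dots$ be independent draws from the conditional distribution of $\boldsymbol\xi_{t+1}$. Let $\gamma_t$ be the smallest number such that, for all $B\ge1$,
$$
\mathbb E\sup_{x\in X_t}\Big|\frac1B\sum_{b=1}^BV_{t+1}(x,\boldsymbol\xi_t,\boldsymbol\xi^b)-\mathcal V_t(x,\boldsymbol\xi_t)\Big|^2\le\frac{\gamma_t^2}{B}.
$$
The *sampling constant* of the problem is $\gamma=\sum_{t<T}\gamma_t$.

**Remark 1.** Suppose that $X_t\subseteq\mathbb R^m$ has diameter $R$ and that $V_{t+1}$ is Lipschitz in $x$ with a random modulus of $L^2$-norm $\lambda$. Suppose also that $V_{t+1}$ has variance $\sigma^2$ at one point $x^\circ\in X_t$. Then
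$$
\gamma_t\le\sigma+C\sqrt m\,R\lambda. \tag{3}
$$
This is the standard bound for Lipschitz parametric classes. It follows from van der Vaart and Wellner (1996, Theorem 2.14.1), because the differences $V_{t+1}(x,\cdot)-V_{t+1}(x^\circ,\cdot)$ have covering numbers at most $(3/u)^m$ at scale $u$ relative to their envelope.

A *scenario lattice* is a Markov chain $\boldsymbol\nu_1,\dots,\boldsymbol\nu_T$ on finite sets of nodes, with $N_t$ nodes in stage $t$ and $N_1=1$. Every node carries a value in $\mathbb R^d$, and different nodes may carry the same value. We write $\tilde{\boldsymbol\xi}_t$ for the value of $\boldsymbol\nu_t$. We require $\tilde\xi_1=\xi_1$ and that every arc is a possible transition:
$$
\tilde{\boldsymbol\xi}_t=\mu_t+A\tilde{\boldsymbol\xi}_{t-1}+S\tilde{\boldsymbol w}_t\quad\text{for some }\tilde{\boldsymbol w}_t\in\mathbb R^r. \tag{4}
$$
This is the support assumption of Wozabal (n.d.), and it is void if $r=d$. Replacing the expectations in (2) by expectations given the current node defines $\tilde{\mathcal V}_t(x,\nu)$ and $\tilde V_1$.

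### 2.2. An Assumption on the Innovations

The following assumption is in force throughout.

**Assumption 1.** *There is a $K\ge1$ such that every $\boldsymbol w_t$ has a positive density $p_t$ and, for all $a,z\in\mathbb R^r$,*
$$
\mathbb E\,e^{\langle a,\boldsymbol w_t\rangle}\le e^{K\|a\|^2/2},\qquad p_t(z+a)\,p_t(z-a)\ge p_t(z)^2e^{-K\|a\|^2}. \tag{5}
$$

Standard normal innovations have $K=1$ in every dimension. Centered normal innovations with seasonal covariances between $K^{-1}I$ and $KI$ satisfy (5). By the Cauchy-Schwarz inequality, the second condition survives the addition of an independent vector, so centered sub-Gaussian jumps may be added at the cost of a larger $K$. Both conditions pass to stacked vectors $(\boldsymbol w_s,\dots,\boldsymbol w_t)$.

**Lemma 1.** *For $H\in\mathbb R^{m\times r}$ and $y\in\mathbb R^m$,*
$$
\mathbb E\,e^{-\|H\boldsymbol w_t-y\|^2/2}\le\det(I+HH^\top/K)^{-1/2}.
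$$
*For unit vectors $\theta$, the variable $\langle\theta,\boldsymbol w_t\rangle$ has mean zero and variance in $[1/K,K]$.*

*Proof.* Call the left side $\psi(y)$. Shift the integration variable by $\pm a$ in $\psi(y\pm b)$. The inequality between arithmetic and geometric means and (5) give
$$
\psi(y+b)+\psi(y-b)\ge2\psi(y)\,e^{-(K\|a\|^2+\|Ha-b\|^2)/2}.
$$
The minimum of $K\|a\|^2+\|Ha-b\|^2$ over $a$ is $b^\top(I+HH^\top/K)^{-1}b$. Integrating over $b$ and using $\int\psi=(2\pi)^{m/2}$ proves the inequality. Taking $H=u\theta^\top$, $y=0$, and $u\to0$ gives the lower bound on the variance. The other claims follow by expanding the first condition in (5) at $a=0$. □

### 2.3. The Memory Exponent

Let $G_j=[A^{j-1}S,\dots,AS,S]$ and $\Sigma_j=G_jG_j^\top$, with $\Sigma_0=0$. Define
$$
i_j=\begin{cases}\frac12\log\dfrac{\operatorname{pdet}\Sigma_{j+1}}{\operatorname{pdet}\Sigma_j},&\operatorname{rank}\Sigma_{j+1}=\operatorname{rank}\Sigma_j,\\ \infty,&\text{otherwise,}\end{cases}
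\qquad\quad \kappa_t(L)=\sum_{j=0}^{t-2}\min(L,i_j).
$$
We call $\kappa_t$ the *memory exponent*. Note that $i_0=\infty$ and that $\kappa_t(aL)\le a\kappa_t(L)$ for $a\ge1$.

If the range of a matrix $W$ is contained in that of $G_j$, and $\sigma_l$ are the singular values of $G_j^+W$, then the matrix determinant lemma gives
$$
\log\frac{\operatorname{pdet}(\Sigma_j+WW^\top)}{\operatorname{pdet}\Sigma_j}=\sum_l\log(1+\sigma_l^2). \tag{6}
$$
For standard normal innovations, $i_j$ is therefore the mutual information between $\boldsymbol w_s$ and $\boldsymbol\xi_{s+j}$ given $\boldsymbol\xi_{s-1}$. The sequence $(i_j)$ depends only on $A$ and $S$, so the data processing inequality shows that it is always nonincreasing.

**Theorem 1.** *There are $c,C>0$, depending only on $K$, such that the following holds for every process (1) satisfying Assumption 1 and every integer $n\ge(2dT)^C$.*

1. *There is a random lattice with $\log N_t\le C\kappa_t(\log n)$ for all $t$ such that $\mathbb E|\tilde V_1-V_1|\le1/n$ for every problem with $\gamma\le n$. Its distribution does not depend on the problem.*
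2. *There is a problem with $r+2$ decision variables per stage and $\gamma\le n$ such that every lattice with $|\tilde V_1-V_1|\le1/n$ has $\log N_t\ge c\kappa_t(\log n)$ for all $t$.*
3. *There is a linear problem with at most $(r+1)^4$ decision variables per stage and $\gamma\le n$ such that every lattice with $|\tilde V_1-V_1|\le1/n$ has $\log N_t\ge c\kappa_t(1)\ge c\kappa_t(\log n)/\log n$ for all $t$.*

*Proof.* Part 1 is Theorem 2 below with $B=4n^4$. Parts 2 and 3 are Theorems 4 and 5. □

**Remark 2.** For $t\ge2$, monotonicity of $(i_j)$ gives
$$
\kappa_t(L)=\min_{1\le k\le t-1}\Big(kL+\sum_{j=k}^{t-2}i_j\Big).
$$
In the Gaussian case, the inner sum is the mutual information between $\boldsymbol\xi_{t-k}$ and $\boldsymbol\xi_t$. The choice $k=t-1$ gives the size of a sampled tree. The choice $k=1$ gives the size that importance sampling theory (Chatterjee and Diaconis 2018) suggests for a mesh. The minimum can be far below both.

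**Remark 3.** One lattice is optimal in all stages at once, up to constants in the exponent. Its profile $t\mapsto\kappa_t$ is nondecreasing and concave, and the Lipschitz constants of the problem enter it only through $\log n$.

## 3. Building Small Scenario Lattices

We concatenate sampled trees of a suitable depth $k$. Trees with different roots are coupled so that most of their leaves coincide.

### 3.1. A Coupled Sampling Algorithm

Fix an integer $B\ge T$, and abbreviate $\kappa_t=\kappa_t(\log B)$ in this section. Let $k$ be the smallest $j$ with $i_j\le\log B$, and let $k=\infty$ if there is none. *Blocks* start at the stages $s=1,1+k,1+2k,\dots$ below $T$.

Put $\bar\xi_t=\mathbb E\boldsymbol\xi_t$. For a node with value $y$ at the start $s>1$ of a block, define
$$
u(y)=(u_1(y),\dots,u_k(y))=G_k^+A^k(y-\bar\xi_s)\in\mathbb R^{rk}.
$$
In the first block, put $u=0$. By (4), $y-\bar\xi_s$ lies in the range of $G_{s-1}$. Since $i_j<\infty$ for $j\ge k$, the range of $A^kG_{s-1}$ is contained in that of $G_k$. A path that leaves $y$ with innovations $w\in\mathbb R^{rk}$ therefore ends the block at
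$$
\bar\xi_{s+k}+G_k\,(w+u(y)). \tag{7}
$$
Thus two paths merge whenever their shifted innovations $w+u(y)$ agree.

To make this happen often, take a Poisson process on $\mathbb R^r\times(0,\infty)$ with Lebesgue intensity. For a shift $u$, *select* the point $(z,\tau)$ that minimizes $\chi=\tau/p_t(z-u)$. The map $(z,\tau)\mapsto(z-u,\chi)$ produces a Poisson process with intensity $p_t(w)\,dw\,d\chi$. Hence, at the selected point, $z-u$ has density $p_t$, and $\chi$ is standard exponential and independent of $z-u$.

**Algorithm 1.** For each block start $s$ in turn, do the following, stopping at stage $T$.

1. Call the $M_s=\lceil e^{C_1\kappa_s}\rceil$ most probable nodes of stage $s$ *active* and all others *passive*. The constant $C_1$ is given by Lemma 2.
2. For $v=1,\dots,k$ and $b=1,\dots,B$, draw a new independent Poisson process $\mathcal P_{vb}$.
3. For each node of stage $s$, with value $y$, select a point $(z,\tau)$ from $\mathcal P_{vb}$ using the density $p_{s+v}$ and the shift $u_v(y)$. Put $w_{vb}(y)=z-u_v(y)$.
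4. Attach to each active node a $B$-ary tree of depth $k$, in which branch $b$ on level $v$ has innovation $w_{vb}(y)$ and probability $1/B$. Attach to each passive node only the path with $b=1$.
5. Merge all nodes of stage $s+k$ that have equal values.

We analyze the algorithm together with one path through its output, driven by independent uniform branch labels. Let $\mathcal H_t$ be generated by the Poisson processes and labels of the stages up to $t$. The current node, the root of its block, and the status of that root are $\mathcal H_t$-measurable. The Poisson processes of stage $t+1$ are independent of $\mathcal H_t$. This gives the following property.

**(P)** Given $\mathcal H_t$, the $B$ innovations offered to $\boldsymbol\nu_t$ are independent with density $p_{t+1}$, and their values $\chi$ are standard exponentials independent of them. In particular, averaged over the random lattice, $\tilde{\boldsymbol\xi}$ has exactly the distribution of $\boldsymbol\xi$.

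### 3.2. Size and Error of the Lattice

**Lemma 2.** *Let $s$ be a block start with $s+k\le T$. There is a set $\mathcal Y\subset\mathbb R^d$, determined by the Poisson processes of this block, such that*
$$
|\mathcal Y|\le e^{C_1\kappa_{s+k}},\qquad\mathbb P(\tilde{\boldsymbol\xi}_{s+k}\notin\mathcal Y)\le1/B .
$$
*The constant $C_1$ depends only on $K$, and not on the numbers of active nodes.*

*Proof.* Put $\delta=1/(4B)$ and $J=\sum_{j=k}^{s+k-2}i_j$, so that $\kappa_{s+k}=k\log B+J$. Let $\omega$ stack the innovations of the path up to stage $s$, and let $w$ stack those of the block. By (P), they are independent and have the true distributions. Let $p$ be the density of $w$.

*Step 1: a reference density for the shifted innovations.* Take a singular value decomposition $G_k^+A^kG_{s-1}=\sum_l\sigma_lf_le_l^\top$, which is empty if $s=1$. With $\omega_l=\langle e_l,\omega\rangle$, the shift of the path is $u=\sum_l\sigma_l\omega_lf_l$.

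Since $\Sigma_{s+k-1}=\Sigma_k+A^k\Sigma_{s-1}(A^k)^\top$, equation (6) gives $J=\frac12\sum_l\log(1+\sigma_l^2)$. Put $\beta_l=\min(1,\sigma_l^2)$ and $\mathcal B=\{l:\sigma_l>1\}$. Then $|\mathcal B|\le\sum_l\beta_l\le3J$.

Let $\pi$ be the distribution on $\mathbb Z^{\mathcal B}$ proportional to $\prod_{l\in\mathcal B}e^{-a_l^2/\sigma_l^2}$. The normalizing constant of coordinate $l$ is at most $3\sigma_l$. Define the density
$$
q(z)=\sum_{a}\pi(a)\,p\Big(z-\sum_{l\in\mathcal B}a_lf_l\Big).
$$
Let $a_l^*$ be $\sigma_l\omega_l$ rounded toward zero. Put $\Delta=u-\sum_{l\in\mathcal B}a_l^*f_l$ and $Q=\sum_l\beta_l\omega_l^2$. Then
$$
\|\Delta\|^2\le Q+3J,\qquad-\log\pi(a^*)\le Q+5J,\qquad \ell:=\frac{p(w)}{q(w+u)}\le\frac{p(w)}{\pi(a^*)\,p(w+\Delta)} .
$$
The second condition in (5) gives $\mathbb E[p(w)/p(w+\Delta)\mid\omega]\le e^{K\|\Delta\|^2}$.

We bound $Q$ as in Hsu et al. (2012). With independent standard normal $g_l$, the first condition in (5) gives
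$$
\mathbb Ee^{Q/(4K)}=\mathbb E\exp\Big(\sum_l\sqrt{\tfrac{\beta_l}{2K}}\,g_l\omega_l\Big)\le\mathbb E\exp\Big(\sum_l\tfrac{\beta_lg_l^2}{4}\Big)=\prod_l(1-\beta_l/2)^{-1/2}\le e^{3J/2}.
$$
Two applications of Markov's inequality show that, with probability at least $1-2\delta$,
$$
\log\ell\le C(J+\log B). \tag{8}
$$

*Step 2: few tuples have small weight.* Let $q_v(z_v\mid z_{<v})$ be the successive conditional densities of $q$. Consider all tuples $((z_v,\tau_v))_{v\le k}$ with $(z_v,\tau_v)\in\bigcup_b\mathcal P_{vb}$, and give each the weight
$$
W=\prod_{v=1}^k\max\Big(1,\frac{\tau_v}{q_v(z_v\mid z_{<v})}\Big).
$$
The $k$ unions are independent Poisson processes with intensity $B$. Moreover, $\iint\max(1,\tau/q_v)^{-2}\,d\tau\,dz_v=2$. Integrating from $v=k$ down to $v=1$ gives $\mathbb E\sum W^{-2}=(2B)^k$. Hence, for any fixed $W_0$, with probability at least $1-\delta$ there are at most $W_0^2(2B)^k/\delta$ tuples with $W\le W_0$.

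*Step 3: the path uses such a tuple.* For the points selected by the path, $z=w+u$ and $\tau_v/q_v=\chi_v\ell_v$, where $\ell_v=p_{s+v}(w_v)/q_v(z_v\mid z_{<v})$. Since $\prod_v\ell_v=\ell$, the weight of this tuple satisfies
$$
W\le\ell\prod_{v=1}^k(1+\chi_v)(1+1/\ell_v).
$$
By (P), $\mathbb E[1/\ell_v\mid\mathcal H_{s+v-1}]=\int q_v=1$, and every factor of the product has conditional mean $4$. The product thus has mean $4^k$. Together with (8), this gives
$$
W\le W_0:=4^k\delta^{-1}e^{C(J+\log B)}
$$
with probability at least $1-3\delta$.

If the bound of Step 2 holds, let $\mathcal Y$ consist of the points $\bar\xi_{s+k}+G_kz$ for the tuples with $W\le W_0$. Otherwise let $\mathcal Y$ be empty. By (7), the path misses $\mathcal Y$ with probability at most $4\delta$. Finally, $|\mathcal Y|\le e^{C(J+k\log B)}$. □

**Theorem 2.** *For $B\ge T$, Algorithm 1 returns a lattice with $\log N_t\le C\kappa_t(\log B)$ for all $t$. For every problem (2) and every $t$,*
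$$
\mathbb E\sup_{x\in X_t}\big|\tilde{\mathcal V}_t(x,\boldsymbol\nu_t)-\mathcal V_t(x,\tilde{\boldsymbol\xi}_t)\big|\le\frac{2\gamma}{\sqrt B}, \tag{9}
$$
*where the expectation is over the lattice and the path. In particular, $\mathbb E|\tilde V_1-V_1|\le2\gamma/\sqrt B$.*

*Proof.* For a block start $s$ and $s<t\le s+k$, we have $N_t\le N_s+M_sB^{t-s}$. Iterating gives
$$
N_t\le T\lceil e^{C_1\kappa_t}\rceil B^{\min(k,t-1)}.
$$
For $t\ge2$, we have $\kappa_t\ge\min(k,t-1)\log B\ge\log T$, and the size bound follows.

At the start of every block after the first, the active nodes carry at least as much probability as the set $\mathcal Y$ of the preceding block. By Lemma 2, the root of the current block is therefore passive with probability at most $1/B$.

Let $\Delta_t(\nu)$ be the supremum in (9) at a node $\nu$ with value $\tilde\xi_t$, and define
$$
e_t(\nu)=\sup_{x\in X_t}\big|\mathbb E[V_{t+1}(x,\tilde\xi_t,\tilde{\boldsymbol\xi}_{t+1})\mid\nu]-\mathcal V_t(x,\tilde\xi_t)\big|,
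$$
where the conditional expectation is taken in the realized lattice. Two maxima over the same set differ by at most the uniform distance between the objectives. Hence
$$
\Delta_t(\nu)\le e_t(\nu)+\mathbb E[\Delta_{t+1}(\boldsymbol\nu_{t+1})\mid\nu],\qquad\Delta_T=0 .
$$
By (P), $e_t(\boldsymbol\nu_t)$ is the error in Definition 1 with $B$ samples if the root of the block is active, and with one sample otherwise. The Cauchy-Schwarz inequality gives $\mathbb Ee_t(\boldsymbol\nu_t)\le\gamma_t/\sqrt B+\gamma_t\sqrt{1/B}$. Summing over the stages proves (9). □

**Remark 4.** Only finitely many Poisson points are needed. Let $\bar p$ be the average of the $N=N_s$ shifted densities in step 3. Ordered by $\tau/\bar p(z)$, the points are independent draws from $\bar p$ that arrive at unit rate. Every shifted density is at most $N\bar p$, so the search can stop once the arrival time exceeds $N$ times the largest current minimum. This takes $O(N\log 2N)$ draws in expectation. If $p_t$ can be sampled and evaluated, the expected number of arithmetic operations is therefore polynomial in $d$ and the size of the lattice.

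## 4. Lower Bounds on the Number of Nodes

We now fix an arbitrary lattice and write $\mathcal G_s=\sigma(\boldsymbol\nu_1,\dots,\boldsymbol\nu_s)$. We show that an accurate lattice must remember each past transition, and then add up the information remembered.

### 4.1. A Sliced Distance

The bound of Wozabal (n.d.) sums distances between conditional distributions along the lattice. We use a weaker version that compares only one-dimensional projections. For a node $\nu$ of stage $t-1$, define the max-sliced Wasserstein distance
$$
\eta_t(\nu)=\sup_{\|\theta\|\le1,\ \varphi\ 1\text{-Lipschitz}}\big|\mathbb E[\varphi(\langle\theta,\tilde{\boldsymbol w}_t\rangle)\mid\nu]-\mathbb E\varphi(\langle\theta,\boldsymbol w_t\rangle)\big| .
$$
Put $D_s=\sum_{t>s}\mathbb E[\eta_t(\boldsymbol\nu_{t-1})\mid\mathcal G_s]$ and $D=D_1$. Then $\mathbb ED_s\le D$.

**Lemma 3.** *For $s<t$, let $\tilde{\boldsymbol w}$ and $\boldsymbol w$ stack the lattice innovations and the true innovations of stages $s+1,\dots,t$. For all 1-Lipschitz $\varphi$, vectors $b,y$, and matrices $H$,*
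$$
\big|\mathbb E[\varphi(\langle b,\tilde{\boldsymbol w}\rangle)\mid\mathcal G_s]-\mathbb E\varphi(\langle b,\boldsymbol w\rangle)\big|\le\|b\|\,D_s, \tag{10}
$$
$$
\big|\mathbb E[e^{-\|H\tilde{\boldsymbol w}-y\|^2/2}\mid\mathcal G_s]-\mathbb Ee^{-\|H\boldsymbol w-y\|^2/2}\big|\le\|H\|_F\,D_s. \tag{11}
$$

*Proof.* Replace the lattice innovations by independent true ones, one at a time, starting at stage $t$. When stage $v$ is replaced, the relevant test function is $x\mapsto\mathbb E\varphi(x+\sum_{v'>v}\langle b_{v'},\boldsymbol w_{v'}\rangle)$, shifted by a $\mathcal G_{v-1}$-measurable amount. It is 1-Lipschitz, so the expectation given $\mathcal G_{v-1}$ changes by at most $\|b_v\|\eta_v(\boldsymbol\nu_{v-1})$. Summing gives (10).

For (11), write $e^{-\|x\|^2/2}=\mathbb E\cos\langle g,x\rangle$ with $g$ standard normal. Apply (10) for each $g$ and use $\mathbb E\|H^\top g\|\le\|H\|_F$. □

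### 4.2. The Information Stored in a Node

Fix $t\ge2$. Let $I_s$ be the mutual information between $\boldsymbol\nu_s$ and $\boldsymbol\nu_t$ given $\mathcal G_{s-1}$. By the chain rule, the entropy of $\boldsymbol\nu_t$ equals $\sum_{s=2}^tI_s$. Hence
$$
\log N_t\ge\sum_{s=2}^tI_s. \tag{12}
$$

Fix $s$, put $j=t-s$, and let $\tilde{\boldsymbol w}_>$ stack $\tilde{\boldsymbol w}_{s+1},\dots,\tilde{\boldsymbol w}_t$. By (4), the vector
$$
U=A^jS\tilde{\boldsymbol w}_s+G_j\tilde{\boldsymbol w}_>
$$
differs from $\tilde{\boldsymbol\xi}_t-A^{j+1}\tilde{\boldsymbol\xi}_{s-1}$ by a constant. It is therefore a function of $(\boldsymbol\nu_{s-1},\boldsymbol\nu_t)$.

If $i_j<\infty$, take a singular value decomposition $G_j^+A^jS=\sum_l\sigma_lf_le_l^\top$ with $\sigma_l>0$. By (6), $i_j=\frac12\sum_l\log(1+\sigma_l^2)$. The $f_l$ lie in the range of the projection $G_j^+G_j$, so
$$
\langle f_l,G_j^+U\rangle=\sigma_l\langle e_l,\tilde{\boldsymbol w}_s\rangle+\langle f_l,\tilde{\boldsymbol w}_>\rangle .
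$$
If $i_j=\infty$, some linear functional annihilates the range of $G_j$ but not that of $A^jS$. Applied to $U$, it yields $\langle e_1,\tilde{\boldsymbol w}_s\rangle$ for a unit vector $e_1$. In this case we use the single index $l=1$ and put $\sigma_1=\infty$.

Now choose any $m$ of the indices and any finite numbers $0\le a_l\le\sigma_l$. Put $\Lambda=\operatorname{diag}(a_l)$. In both cases, rescaling gives vectors
$$
X=(\langle e_l,\tilde{\boldsymbol w}_s\rangle)_l,\qquad Y=\Lambda X+H\tilde{\boldsymbol w}_>,\qquad\|H\|\le1, \tag{13}
$$
where $X$ is a function of $(\boldsymbol\nu_{s-1},\boldsymbol\nu_s)$ and $Y$ is a function of $(\boldsymbol\nu_{s-1},\boldsymbol\nu_t)$.

Given $\mathcal G_{s-1}$, let $X'$ be a copy of $X$ that is independent of the path. Let $\mathbb E'$ integrate over $X'$ only. We apply the Donsker-Varadhan inequality $\mathrm{KL}(P\|Q)\ge\int f\,dP-\log\int e^f dQ$ to the laws of $X$ given $(\mathcal G_{s-1},Y)$ and given $\mathcal G_{s-1}$. With data processing, this yields for every bounded $f$
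$$
I_s\ge\mathbb Ef(X,Y)-\mathbb E\log\mathbb E'e^{f(X',Y)}. \tag{14}
$$

**Lemma 4.** *Let $\alpha=1/(128K^3)$, $L\ge1/\alpha$, and $D\le\varepsilon=e^{-L}$.*

1. *If all $a_l\ge e^{6K}$ and $J=\sum_l\log a_l\le L/2$, then $I_s\ge J/2$.*
2. *If all $a_l\le1$ and $J=\sum_la_l^2\le L$, then $I_s\ge\alpha J/(16K)-\sqrt\varepsilon$.*

*Proof.* For part 1, take $f(x,y)=-\min(\|y-\Lambda x\|^2/2,J)$. The function $\min(x^2/2,J)$ is $\sqrt L$-Lipschitz. Applying (10) to each row of $H$ gives
$$
-\mathbb Ef(X,Y)\le m(K/2+\sqrt L\,\varepsilon)\le Km .
$$
By (11), Lemma 1, and $\|\Lambda\|_F\le\sqrt m\,e^J$,
$$
\mathbb E'e^{f(X',Y)}\le e^{-J}+K^{m/2}e^{-J}+\sqrt m\,e^JD_{s-1}.
$$
Since $\varepsilon\le e^{-2J}$, Jensen's inequality bounds the last expectation in (14) by
$$
-J+\log(1+K^{m/2}+\sqrt m)\le-J+2Km .
$$
Thus $I_s\ge J-3Km\ge J/2$.

For part 2, take $F(x,y)=\langle\Lambda x,y\rangle$ and $f=\alpha[F]_L$. We treat the two terms of (14) separately.

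*The first term.* Put $R=\|\Lambda X\|$. Given $\mathcal G_s$, we have $F(X,Y)=R^2+R\langle b,\tilde{\boldsymbol w}_>\rangle$ for a fixed $b$ with $\|b\|\le1$. The corresponding true variable $Z=\langle b,\boldsymbol w_>\rangle$ has mean zero and variance at most $K$.

- If $R^2\le L$, then $[x]_L\ge x-x^2/(4L)$ shows that the mean of $[R^2+RZ]_L$ over $Z$ is at least $R^2/2$. As a function of $Z$, this expression is $\sqrt L$-Lipschitz.
- If $R^2>L$, then $[R^2+Rx]_L\ge L-2\sqrt L\,x^-$ for all $x$. The right side is $2\sqrt L$-Lipschitz, and its mean at $x=Z$ is at least $L-\sqrt{KL}\ge L/2$.

Therefore (10) gives
$$
\mathbb E[F(X,Y)]_L\ge\tfrac12\mathbb E\min(R^2,L)-2\sqrt L\,\varepsilon .
$$
By (11) and Lemma 1,
$$
\mathbb Ee^{-R^2/L}\le\prod_l\Big(1+\frac{2a_l^2}{KL}\Big)^{-1/2}+\sqrt2\,\varepsilon\le e^{-J/(2KL)}+\sqrt2\,\varepsilon .
$$
Since $\min(x,L)\ge L(1-e^{-x/L})$, we get $\mathbb E\min(R^2,L)\ge J/(4K)-\sqrt2L\varepsilon$. Hence
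$$
\mathbb Ef(X,Y)\ge\frac{\alpha J}{8K}-2\alpha L\varepsilon. \tag{15}
$$

*The second term.* Put $\rho=\|\Lambda Y\|$. Given $(\mathcal G_{s-1},Y)$, the variable $F(X',Y)$ is $\rho$ times a unit projection of a fresh lattice innovation. For the corresponding true projection $Z$, we use (5), Chebyshev's inequality, and $\alpha L\ge1$ to obtain
$$
\mathbb E_Z\,e^{\alpha[\rho Z]_L}\le e^{K\alpha^2\rho^2/2}+K\rho^2/L^2\le e^{2K\alpha^2\rho^2}.
$$
The integrand is $\alpha\rho e^{\alpha L}$-Lipschitz in $Z$. By (10),
$$
\log\mathbb E'e^{f(X',Y)}\le2K\alpha^2\rho^2+\alpha\rho e^{\alpha L}D_{s-1}.
$$
The left side is also at most $\alpha L$. With $L'=L/(2K\alpha)\ge L$, the two bounds combine to
$$
\log\mathbb E'e^{f(X',Y)}\le2K\alpha^2\min(\rho^2,L')+\alpha\sqrt{L'}\,e^{\alpha L}D_{s-1}. \tag{16}
$$
By (13), $\Lambda Y$ is the image of $(\tilde{\boldsymbol w}_s,\tilde{\boldsymbol w}_>)$ under a matrix with squared Frobenius norm at most $2J$. Using $\min(x,L')\le2L'(1-e^{-x/L'})\le2x$ and (11), we obtain
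$$
\mathbb E\min(\rho^2,L')\le4KJ+4L'\varepsilon. \tag{17}
$$

Inserting (15)–(17) into (14) gives
$$
I_s\ge\frac{\alpha J}{8K}-8K^2\alpha^2J-\big(6\alpha L+\alpha\sqrt{L'}e^{\alpha L}\big)\varepsilon .
$$
The first two terms add up to $\alpha J/(16K)$. The bracket is at most $7\alpha Le^{\alpha L}\le e^{4\alpha L}\le\varepsilon^{-1/2}$. □

**Theorem 3.** *If $D\le\varepsilon\le\min(T^{-2},e^{-128K^3})$, then*
$$
\log N_t\ge2^{-16}K^{-5}\,\kappa_t(\log(1/\varepsilon))\qquad\text{for all }t .
$$

*Proof.* Put $L=\log(1/\varepsilon)$, fix $2\le s\le t$, and let $j=t-s$. Call an index $l$ *large* if $\sigma_l\ge e^{6K}$.

Suppose first that the large indices contribute at least half of $i_j$, which includes the case $i_j=\infty$. Then $\sum_{l\text{ large}}\log\sigma_l\ge i_j/4$. Put $a_l=\min(\sigma_l,e^{L/4})$. Add large indices one by one until $\sum\log a_l$ reaches $L/4$ or none are left. The resulting sum lies between $\min(L,i_j)/4$ and $L/2$. Part 1 of Lemma 4 gives
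$$
I_s\ge\min(L,i_j)/8. \tag{18}
$$

Otherwise the remaining indices contribute at least half of $i_j$. For them, $\frac12\log(1+\sigma_l^2)\le7K\min(1,\sigma_l^2)$. Take $a_l=\min(1,\sigma_l)$, scaled down if necessary so that $\sum_la_l^2=L$. Then $\sum_la_l^2\ge\min(L,i_j)/(14K)$, and part 2 of Lemma 4 gives
$$
I_s\ge2^{-15}K^{-5}\min(L,i_j)-\sqrt\varepsilon .
$$

By (12) and $T\sqrt\varepsilon\le1$, we have $\log N_t\ge2^{-15}K^{-5}\kappa_t(L)-1$. Taking $s=t$ in (18) shows that $\log N_t\ge L/8\ge1$. Adding these two inequalities proves the claim. □

### 4.3. Two Problems That Require Large Lattices

Given functions $g_x:\mathbb R^r\to\mathbb R$ indexed by a compact set, consider the problem in which $x_t$ is chosen freely from that set, $\Pi_1=0$, and
$$
\Pi_t=g_{x_{t-1}}(w_t)-\int g_{x_{t-1}}(w)\,p_t(w)\,dw,\qquad w_t=S^+(\xi_t-\mu_t-A\xi_{t-1}). \tag{19}
$$
In each stage, the decision maker buys a contract on the next innovation at its fair price. Thus $V_1=0$. On a lattice, every mispricing can be exploited, and
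$$
\tilde V_1=\sum_{t=2}^T\mathbb E\max_x\big(\mathbb E[g_x(\tilde{\boldsymbol w}_t)\mid\boldsymbol\nu_{t-1}]-\mathbb Eg_x(\boldsymbol w_t)\big). \tag{20}
$$

**Theorem 4.** *Let $n\ge(2dT)^C$ and $L=\log n$. Consider (19) with $x=(\theta,z,y)$, where $\|\theta\|\le1$, $|z|\le L$, $|y|\le1$, and*
$$
g_x(w)=y\,|\langle\theta,w\rangle-z| .
$$
*Then $\gamma\le n$, and every lattice with $\tilde V_1\le1/n$ has $\log N_t\ge c\kappa_t(\log n)$ for all $t$.*

*Proof.* By (3), $\gamma\le CTrL^2\le n$. Let $\zeta_t(\nu)$ be the maximum in (20) at node $\nu$. We only use that $\sum_t\mathbb E\zeta_t(\boldsymbol\nu_{t-1})\le T/n$.

Let $\varphi$ be 1-Lipschitz and $q=\lceil\sqrt n\rceil$. Interpolate $\varphi$ linearly at $q+1$ equidistant points $z_l$ spanning $[-L,L]$, and extend the interpolant by constants. The result has the form $b+\sum_lb_l|x-z_l|$ with $|b_l|\le1$. It differs from $\varphi$ by at most $2L/q+\psi(x)$, where
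$$
\psi(x)=\max(|x|-L,0)=\tfrac12|x-L|+\tfrac12|x+L|-L .
$$
Since $\psi(x)\le e^{|x|-L}$, the true mean of $\psi(\langle\theta,\boldsymbol w_t\rangle)$ is at most $2e^{K/2}/n$. Its lattice mean is larger by at most $\zeta_t(\nu)$. Therefore
$$
\eta_t(\nu)\le(q+2)\zeta_t(\nu)+4L/q+4e^{K/2}/n .
$$
Summing gives $D\le CTL/\sqrt n\le n^{-1/4}$. Theorem 3 with $\varepsilon=n^{-1/4}$ finishes the proof. □

**Remark 5.** The problem in Theorem 4 is not convex. The same sharp bound holds for a convex problem if accuracy is measured on the value functions, as in (9). Take the concave profit $\Pi_t=-|\langle\theta_{t-1},w_t\rangle-z_{t-1}|$ with the same bounds on $\theta$ and $z$. The left side of (9) then equals $\mathbb E\zeta_{t+1}(\boldsymbol\nu_t)$. If it is at most $1/n$ in every stage, the above proof applies.

For a linear problem judged only by its optimal value, we obtain the bound with cap $1$.

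**Theorem 5.** *Let $n\ge(2dT)^C$. Consider (19) with $g_x(w)=\sum_\beta x_\beta w^\beta$, where $w^\beta$ runs over the monomials of degrees one to four and $x_\beta\in[-1,1]$. Then $\gamma\le n$, and every lattice with $\tilde V_1\le1/n$ has $\log N_t\ge c\kappa_t(1)$ for all $t$.*

*Proof.* Minkowski's inequality gives $\gamma_t\le\sum_\beta(\mathbb E\boldsymbol w_{t+1}^{2\beta})^{1/2}\le Cr^4$, so $\gamma\le n$.

The maximum in (20) is the sum of the absolute errors of the conditional moments. Put $\delta=n^{-1/2}$, and call a node *bad* if this sum exceeds $\delta$. By Markov's inequality, the path visits a bad node with probability at most $\delta$.

Let $\hat{\boldsymbol w}_v=\tilde{\boldsymbol w}_v$ if no bad node was visited before stage $v$. Otherwise let $\hat{\boldsymbol w}_v$ be an independent true innovation. Given the past, the first four moments of every unit projection of $\hat{\boldsymbol w}_v$ are within $24\delta$ of the true ones. Hence its conditional second moment lies in $[1/(2K),2K]$, and its conditional fourth moment is at most $C$. The conditional mean of $\hat{\boldsymbol w}_v$ has norm at most $\delta$. Splitting $\hat{\boldsymbol w}_v$ into this mean and a martingale difference shows that, conditionally on the past up to stage $s$,
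$$
|\mathbb E\langle b,\hat{\boldsymbol w}_>\rangle|\le\sqrt T\delta\|b\|,\qquad\mathbb E\langle b,\hat{\boldsymbol w}_>\rangle^2\le C\|b\|^2. \tag{21}
$$

In (13), take $a_l=\min(1,\sigma_l)$, scaled down if necessary so that $J=\sum_la_l^2$ equals one. Then $\min(1,i_j)\le J\le1$. Let $f(x,y)=\lambda[\langle\Lambda x,y\rangle]_M$, with constants satisfying $\lambda M\le1$. From (14) and the inequalities $\log x\le x-1$ and $e^f\le1+f+f^2$, we get
$$
I_s\ge\mathbb E\big(f(X,Y)-f(X',Y)-f(X',Y)^2\big).
$$
Form $\hat X,\hat X',\hat Y$ from the modified innovations. They can be coupled to agree with $X,X',Y$ unless a bad node is visited. Using them instead changes the right side by at most $5\delta$.

Put $R=\|\Lambda\hat X\|$, $F=\langle\Lambda\hat X,\hat Y\rangle$, and $F'=\langle\hat X',\Lambda\hat Y\rangle$. The moment bounds and (21) give
$$
\frac J{2K}\le\mathbb ER^2\le2KJ,\qquad\mathbb ER^4\le CJ^2,\qquad\mathbb E\|\Lambda\hat Y\|^2\le CJ .
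$$
Now $F=R^2+\langle H^\top\Lambda\hat X,\hat{\boldsymbol w}_>\rangle$, and $\hat X'$ is independent of $\hat Y$ given the past up to stage $s-1$. It follows that
$$
\mathbb EF\ge\frac J{2K}-C\sqrt T\delta,\qquad|\mathbb EF'|\le C\delta,\qquad\mathbb EF^2+\mathbb EF'^2\le CJ .
$$
Since $|[x]_M-x|\le x^2/(4M)$, we conclude that
$$
I_s\ge\lambda\Big(\frac J{2K}-\frac{CJ}M\Big)-C\lambda^2J-C\sqrt T\delta .
$$
Choose first $M$ large and then $\lambda$ small, depending only on $K$. This gives $I_s\ge c\min(1,i_j)-C\sqrt T\delta$. By (12),
$$
\log N_t\ge c\kappa_t(1)-CT^{3/2}n^{-1/2}.
$$
For $t\ge2$ we have $\kappa_t(1)\ge1$, so the assumption on $n$ absorbs the last term. □

**Remark 6.** A lattice that matches all conditional moments up to order four has $\tilde V_1=0$. It therefore has at least $e^{c\kappa_t(1)}$ nodes in stage $t$.

## 5. Out-of-sample Performance

In high dimension, a realized state need not be close to any node of the lattices from Section 3. We therefore do not round to a node. Instead, in stage $t$ we run Algorithm 1 afresh from the observed state. We then choose a feasible $x_t$ that maximizes $\Pi_t$ plus the post-decision value function at the new root.

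**Theorem 6.** *For $B\ge T$, this policy has expected profit at least $V_1-4T\gamma/\sqrt B$ under the true process. Every lattice it uses has at most $e^{C\kappa_T(\log B)}$ nodes per stage.*

*Proof.* The size bound follows from Theorem 2. Let $\Delta_t$ be the uniform error of the post-decision value function used in stage $t$. The root has the distribution of $\boldsymbol\xi_t$, and the bound on passive nodes holds for every value of the root. The proof of (9) therefore gives $\mathbb E\Delta_t\le2\gamma/\sqrt B$.

The chosen decision satisfies $V_t-\Pi_t-\mathcal V_t\le2\Delta_t$. Along the policy, $\mathbb E\mathcal V_t=\mathbb EV_{t+1}$ for $t<T$. Taking expectations and summing over $t$ proves the claim. □

## 6. Examples

Let $A=\operatorname{diag}(\rho_1,\dots,\rho_d)$ with $|\rho_l|\le1$, let $S=I$, and put $L=\log n$ with $n$ as in Theorem 1. For $j\ge1$,
$$
i_j=\frac12\sum_{l=1}^d\log\Big(1+\frac{\rho_l^{2j}}{1+\rho_l^2+\dots+\rho_l^{2j-2}}\Big). \tag{22}
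$$

**Example 1 (Arithmetic or geometric random walk).** If all $\rho_l=1$, then $i_j=\frac d2\log(1+1/j)$. For $d\ge L$ and $t\ge2$, summation gives
$$
\kappa_t(L)\asymp d\log(1+tL/d).
$$
Up to stage $d/L$, recombination saves at most a constant factor in the exponent compared with a tree. After that, the exponent grows only logarithmically in $t$. For $d=T$ and polynomial $n$, we obtain $\kappa_T(L)\asymp d\log\log d$.

**Example 2 (A diffusing random field).** Let $\rho_l=e^{-l^2/T}$ and $d\ge\sqrt T$, as for the Fourier modes of a heat equation. With $x=l^2j/T$, the fraction in (22) lies between $e^{-2x}/j$ and $2e^{-x}/j$. Hence $i_j\asymp\sqrt T\,j^{-3/2}$ for $j\le T$, and
$$
\kappa_T(L)\asymp(TL)^{1/3}\qquad\text{if }L\le\sqrt T .
$$
The choices $k=1$ and $k=T-1$ in Remark 2 give exponents of order $\sqrt T$ and $TL$.

**Example 3 (The effective number of factors).** Let $h\le T$ be the largest integer such that at least $h$ factors have $|\rho_l|\ge1-1/h$. In words, $h$ factors each persist for about $h$ stages. Then
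$$
ch\le\kappa_T(1)\le\kappa_T(L)\le ChL\log(2dT).
$$
For the lower bound, (22) gives $i_j\ge\frac h2\log(1+\frac1{16h})\ge\frac1{64}$ for $1\le j\le h-2$, and $i_0=\infty$.

The upper bound is trivial if $h=T$. Otherwise, at most $h$ factors have $|\rho_l|\ge1-1/(h+1)$, and they contribute at most $\frac h2\log T$ to $\sum_{j=1}^{T-2}i_j$. Every other factor contributes at most $(2dT)^{-2}$ to each $i_j$ with $j\ge(h+1)\log(2dT)$. Each smaller lag contributes at most $L$ to $\kappa_T(L)$.

Up to logarithmic factors, the exponent of the lattice size is thus $h$, which can be much smaller than both $d$ and $T$.

## 7. Conclusion

For vector autoregressions with constant matrices and smooth sub-Gaussian innovations, the memory exponent determines how many nodes a scenario lattice needs in each stage. This holds up to a constant factor in the logarithm, once the required error is below a fixed negative power of $dT$. The exponent is computed from forecast error covariances, and a coupled form of conditional sampling attains it.

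Our constants are not optimized, and we have not tested the algorithm numerically. For linear problems judged only by their optimal value, a factor of at most $\log n$ remains between the exponents of the two bounds. Heavy tails, time-varying matrices, and nonlinear dynamics are not covered.

## References

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*, 130(3), 2006.

V. Bally and G. Pagès. A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli*, 9(6), 2003.

D. Belomestny, J. Schoenmakers, and V. Zorina. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. arXiv:2407.00388, 2024.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43(5), 2015.

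M. Braverman, S. Garg, and D.P. Woodruff. The coin problem with applications to data streams. In *Proceedings of FOCS*, 2020.

M. Broadie and P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance*, 7, 2004.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

F. Cosentino, H. Oberhauser, and A. Abate. Markov chain approximations to stochastic differential equations by recombination on lattice trees. arXiv:2111.03497, 2021.

D. Filipović, M. Larsson, and S. Pulido. Markov cubature rules for polynomial processes. *Stochastic Processes and their Applications*, 130(4), 2020.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

K. Høyland and S.W. Wallace. Generating scenario trees for multistage decision problems. *Management Science*, 47(2), 2001.

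D. Hsu, S.M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

C.T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 67(5), 2021.

C.T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

N. Löhndorf and D. Wozabal. Gas storage valuation in incomplete markets. *European Journal of Operational Research*, 288(1), 2021.

H. Park and G.A. Hanasusanto. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299, 2024.

G.Ch. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

M.M.C.R. Reaiche. A note on sample complexity of multistage stochastic programs. *Operations Research Letters*, 44(4), 2016.

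A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34(1), 2006.

A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

D. Wozabal. Stability of Markovian stochastic programming. Manuscript, Vrije Universiteit Amsterdam, n.d.
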